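\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcounter{remark}
\newenvironment{remark}
{\begin{quote}\stepcounter{remark}\textsc{Remark} \arabic{remark}:}{\end{quote}}
\newenvironment{proof}{\par\medskip\noindent\textbf{Proof: }}{\hspace*{\fill}$\blacksquare$\par\medskip}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tL}{\widetilde{L}}

\begin{document}

\title{Bipolar mosaics without distributivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bipolar extension of a poset $P$ with a bottom element consists of the pairs
of disjoint elements of $P$. Grabisch and Labreuche determined the finite
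distributive lattices for which it is covered by the copies of $P$ attached to
complemented elements. We treat every finite poset with a bottom element, and
allow as a copy any downset isomorphic to $P$. If the copies cover, then $P$ is a
downset in a product of posets with one atom each, and all copies arise from
automorphisms of this product. This gives a necessary and sufficient condition.
When $P$ has a top element, the condition says that $P$ is the whole product.
Without a top there are other solutions, and recognizing them is NP-complete,
already for median semilattices with three atoms.

The characterization extends to infinite posets with finitely many axes, in a
sense defined in the paper, and fails without this assumption. We also obtain
the bipolar Choquet integral and its M\"obius formula on every finite poset with
a bottom element.

\bigskip\noindent{\bf Keywords:} bipolar structure, poset, direct product,
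NP-completeness, Choquet integral
\end{abstract}

\section{Introduction}
A bicapacity assigns a number to each pair of disjoint sets of criteria, the
first set being fully satisfied and the second fully violated. Its Choquet
integral \cite{grla05} is computed orthant by orthant, because the disjoint pairs
lying in a given orthant form a copy of the Boolean lattice.

Grabisch and Labreuche \cite{grla08} carried this picture over to more general
structures. For an inf-semilattice $L$ with bottom $\bot$ they defined the
\emph{bipolar extension} $\tL:=\{(x,y)\mid x\wedge y=\bot\}$, with the product
order. (For distributive $L$, the same set with the second order reversed goes
back to Kalman \cite{kal58}.) If $L$ is a finite distributive lattice, each
element $x$ having a complement $x'$ gives an interval
$L(x):=[(\bot,\bot),(x,x')]$ isomorphic to $L$. Their main theorem
\cite[Th.~2]{grla08} states that these intervals cover $\tL$ exactly when every
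connected component of the poset $\J(L)$ of join-irreducible elements has a least
element. They call $\tL$ a \emph{regular mosaic} in this case, and build their
bipolar interpolation under this assumption.

That theorem has classical relatives. A finite distributive lattice whose disjoint
elements are separated by complemented ones is a Stone lattice \cite{grsc57}.
Direct decompositions of Stone lattices were studied by Speed \cite{spe69}, and
the Stone condition was extended to pseudocomplemented posets by Hala\v{s}
\cite{hal96} and Chajda \cite{cha12}. On the side of interpolation, there are now
Choquet integrals for ordered set systems (Faigle and Grabisch \cite{fagr11}), for
graded posets (Hirai \cite{hir18}), and for disjoint pairs of measurable sets
(Zhang \cite{zha26}). We know of no work, however, which says when a bipolar
extension is made of copies of the original structure outside the distributive
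case.

In this paper we answer this question for all finite posets $P$ with a bottom
element, and for infinite ones with finitely many \emph{axes}. We assume neither
meets, joins, pseudocomplements nor a top. Nor do we prescribe the copies: any
downset of $\tP$ isomorphic to $P$ is accepted as a \emph{tile}, and $\tP$ is a
\emph{mosaic} if its tiles cover it. We determine all tiles of a mosaic and
characterize mosaics (Theorems \ref{th:tiles} and \ref{th:main}).

For finite $P$, two different situations appear. If $P$ has a top, for instance
if it is any lattice, then $\tP$ is a mosaic if and only if $P$ is a product of
posets with one atom each. This can be tested in polynomial time, and it contains
the theorem of \cite{grla08}. If $P$ has no top, there are mosaics of a new kind,
in which symmetries compensate for missing elements. Recognizing them is
NP-complete, even for inf-semilattices all of whose intervals are products of
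chains. Hence, on the class for which $\tL$ was originally defined, no criterion
for mosaics can be checked in polynomial time unless $\mathsf{P}=\mathsf{NP}$.

Two ideas are borrowed. Our axes come from a version for downsets of Hashimoto's
refinement theorem for direct products \cite{has51}. The notion of a uniform
poset, and the idea of bounding the number of independent pieces, imitate the
Goldie dimension of modules, where separating disjoint submodules by summands is
known as quasi-continuity (see \cite{momu90}).

Section \ref{sec:prel} sets up the axes of a poset. Section \ref{sec:mos} contains
the results on mosaics. Section \ref{sec:int} turns to interpolation, and removes
the assumptions of distributivity and regularity from the formulas of
\cite{grla08}.

\section{Preliminaries}\label{sec:prel}
\subsection{Posets and disjointness}
Apart from posets of join-irreducible elements, all posets have a bottom element
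$\bot$, and all downsets are nonempty. A poset is \emph{nontrivial} if it has at
least two elements. The poset under study, $P$ or $L$, is always nontrivial. It
is \emph{directed} if any two elements have an upper bound, as happens in a
lattice or in a poset with a top $\top$.

Two elements are \emph{disjoint} if $\bot$ is their only common lower bound. A
nontrivial poset is \emph{uniform} if no two elements different from $\bot$ are
disjoint. A finite poset is uniform if and only if it has exactly one atom.

By an \emph{embedding} we always mean an order isomorphism \emph{onto a downset}.
Embeddings preserve and reflect disjointness. Compositions and products of
embeddings are embeddings.

In a finite product $\prod_k R_k$, we identify $R_k$ with the downset of vectors
whose other coordinates are $\bot$. The \emph{support} of a vector $x$ is
$s(x):=\{k\mid x_k\neq\bot\}$, and $x_A$ is the vector equal to $x$ on the index
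set $A$ and to $\bot$ elsewhere. Two vectors are disjoint if and only if they are
disjoint in each coordinate. When the factors are uniform, this means that their
supports do not meet. Vectors whose supports do not meet have a join in the
product.

\subsection{Coordinate systems and axes}
\begin{definition}
A finite family $(P_i)$ of nontrivial downsets of $P$ is a \emph{coordinate
system} if some embedding $P\to\prod_i P_i$ is the identity on every $P_i$. We
denote by $d(P)$ the supremum of the sizes of the coordinate systems of $P$.
\end{definition}
The $i$th coordinate of $x\in P$ must be the greatest element of $P_i$ below $x$.
So the embedding is unique, and we regard $P$ as a downset of $\prod_iP_i$.
Distinct members of a system have only $\bot$ in common.

\begin{lemma}\label{lem:axes}
\begin{enumerate}
\item If $D$ is a nontrivial downset of a finite product $\prod_kR_k$, the
nontrivial sets $D\cap R_k$ form a coordinate system of $D$.
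\item If $d(P)<\infty$, exactly one coordinate system has $d(P)$ members, up to
indexing. Each of them is contained in a member of any other coordinate system.
\item A coordinate system whose members are uniform has $d(P)$ members.
\item If $P$ is directed, then $P=\prod_iP_i$ for every coordinate system $(P_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The coordinates of an element of $D$ lie in $D$. Hence $D$ is a downset of
$\prod_k(D\cap R_k)$, and the trivial factors may be dropped.

(ii) Let $(P_i)$ and $(R_k)$ be two coordinate systems. Apply (i) to each downset
$P_i$ of $\prod_kR_k$ and compose the embeddings. This shows that the nontrivial
sets $P_i\cap R_k$ form a coordinate system of $P$. It also shows that $P_i$ meets
at least one $R_k$ nontrivially, and is contained in it if there is only one. If
$(P_i)$ has $d(P)$ members, there can be only one. If both systems have $d(P)$
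members, we get $P_i\subseteq R_k\subseteq P_{i'}$, whence $i=i'$ and $P_i=R_k$.

(iii) Elements of different $R_k$ are disjoint, so a uniform $P_i$ meets only one
$R_k$ nontrivially. Every $R_k$ meets some $P_i$ nontrivially. Hence $(R_k)$ has
no more members than $(P_i)$.

(iv) Let $q\in\prod_iP_i$. Its coordinates have an upper bound in $P$. This bound
is above $q$, so $q\in P$.
\end{proof}

When $d(P)<\infty$, we call the members of the system in (ii) the \emph{axes} of
$P$. This covers all finite posets, since $d(P)$ is then at most the number of
atoms. By (iv) it also covers all directed posets with a bounded number of
nontrivial direct factors, such as lattices of finite length.

\section{Mosaics}\label{sec:mos}
\subsection{Tiles of the bipolar extension}
\begin{definition}
The \emph{bipolar extension} $\tP$ is the downset of $P\times P$ formed by the
pairs of disjoint elements. A \emph{tile} is a downset of $\tP$ isomorphic to $P$.
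A tile is \emph{regular} if it equals $\{(x,y)\mid x\in I,\ y\in I'\}$ for a direct
decomposition $P=I\times I'$, trivial factors being allowed. We say that $\tP$ is
a \emph{mosaic} if it is a union of tiles, and a \emph{regular mosaic} if it is a
union of regular tiles.
\end{definition}
The direct decompositions of a bounded distributive lattice are
$[\bot,x]\times[\bot,x']$ with $x$ complemented. Thus its regular tiles are the
intervals $L(x)$, and our terminology agrees with \cite{grla08}.

In the rest of this subsection $d(P)=n<\infty$. We put $N:=\{1,\ldots,n\}$, denote
the axes by $P_1,\ldots,P_n$, and view $P$ as a downset of
\[
Q:=P_1\times\cdots\times P_n.
\]
Then $\tP$ is a downset of $Q\times Q$. We write the $2n$ factors of this product
as $P_k$, with $k\in N\times\{+,-\}$. The following lemma shows that an embedding
cannot increase the size of a support.

\begin{lemma}\label{lem:supp}
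For every embedding $\iota:P\to\tP$ there is a mapping $\tau:N\to N\times\{+,-\}$
such that
\begin{equation}\label{eq:supp}
s(\iota(w))=\tau(s(w)),\quad\forall w\in P.
\end{equation}
In particular, $\iota(w)=(x,y)$ implies $|s(x)|+|s(y)|\leq|s(w)|$.
\end{lemma}
\begin{proof}
Put $R_k:=\iota^{-1}(P_k)$ for $k\in N\times\{+,-\}$. By Lemma \ref{lem:axes}~(i)
applied to $\iota(P)$, the nontrivial $R_k$ form a coordinate system of $P$. By
Lemma \ref{lem:axes}~(ii), each axis $P_i$ lies in a unique $R_{\tau(i)}$.

Since $\iota(P)$ is a downset, $k\in s(\iota(w))$ if and only if some $z\in R_k$
satisfies $\bot<z\leq w$. If $i\in s(w)$ and $k=\tau(i)$, we may take $z=w_i$.
Conversely, given such a $z$, choose $i\in s(z)\subseteq s(w)$. Then
$\bot\neq z_i\in P_i\cap R_k$, so $k=\tau(i)$.
\end{proof}

\begin{proposition}\label{prop:unif}
If $d(P)<\infty$ and $\tP$ is a mosaic, then $P$ has an element of support $N$,
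and its axes are uniform.
\end{proposition}
\begin{proof}
Let $e\in P$ have a support of maximum size. Every disjoint pair lies in a tile,
so Lemma \ref{lem:supp} gives
\begin{equation}\label{eq:bound}
|s(x)|+|s(y)|\leq|s(e)|,\quad\forall (x,y)\in\tP.
\end{equation}
If $i\notin s(e)$, any $y\in P_i\setminus\{\bot\}$ is disjoint from $e$, which
contradicts (\ref{eq:bound}). Hence $s(e)=N$.

Suppose that $a,b\in P_i\setminus\{\bot\}$ are disjoint. Then there are disjoint
$c,y\in P_i\setminus\{\bot\}$ with $c\leq e_i$. Indeed, if $e_i$ and $a$ are
disjoint, take $c:=e_i$ and $y:=a$. Otherwise take for $c$ a common lower bound of
$e_i$ and $a$ different from $\bot$, and $y:=b$. Let $x\leq e$ be obtained by
replacing $e_i$ with $c$. Then $(x,y)\in\tP$ and $|s(x)|+|s(y)|=n+1$, again
contradicting (\ref{eq:bound}).
\end{proof}

We now describe the tiles. Let $G$ be the set of mappings $g:Q\to Q$ of the form
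\[
g(q)_{\sigma(i)}=g_i(q_i),\quad i\in N,
\]
where $\sigma$ is a permutation of $N$ and each $g_i:P_i\to P_{\sigma(i)}$ is an
embedding. If the axes are finite and uniform, $G$ is the automorphism group of
$Q$. Indeed, the $g_i$ are then bijective by counting, and conversely every
automorphism of $Q$ permutes the $P_i$ by Lemma \ref{lem:axes}~(ii) and (iii), and
is determined by its action on them.

For $A\subseteq N$ we introduce
\[
P^A:=\{q\in Q\mid q_A\in P,\ q_{A^c}\in P\},
\]
a downset between $P$ and $Q$. A pair $(A,g)$ with $g\in G$ is \emph{admissible}
if $g(P)\subseteq P^A$, and we then put
\[
T(A,g):=\{(q_A,q_{A^c})\mid q\in g(P)\}.
\]
Note that $(A,\mathrm{id})$ is always admissible.

\begin{theorem}\label{th:tiles}
Let $d(P)<\infty$. For each admissible pair $(A,g)$, the set $T(A,g)$ is a tile.
If $\tP$ is a mosaic, there are no other tiles.
\end{theorem}
\begin{proof}
For any $A\subseteq N$ and $g\in G$, the mapping
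$w\mapsto(g(w)_A,g(w)_{A^c})$ is an embedding of $P$ into $Q\times Q$. Its image
lies in $\tP$ if and only if $(A,g)$ is admissible. This proves the first claim.
It remains to show that, in a mosaic, every embedding $\iota:P\to\tP$ has this
form.

Take $\tau$ from Lemma \ref{lem:supp}. By Proposition \ref{prop:unif}, the axes
are uniform and some $e\in P$ has support $N$. If $\tau(i)=\tau(i')$ with
$i\neq i'$, then $\iota$ sends $e_i$ and $e_{i'}$ to disjoint elements of
$P_{\tau(i)}\setminus\{\bot\}$, which is impossible. So $\tau$ is injective.
Moreover $\tau(N)=s(\iota(e))$ cannot contain both $(j,+)$ and $(j,-)$, because
these two coordinates of $\iota(e)$ would be disjoint elements of
$P_j\setminus\{\bot\}$. Therefore $\tau(i)=(\sigma(i),\epsilon_i)$ for a
permutation $\sigma$ of $N$ and some signs $\epsilon_i$.

By (\ref{eq:supp}) and the injectivity of $\tau$, we have
$\iota(P)\cap P_{\tau(i)}=\iota(P_i)$. Thus $\iota$ restricts to an embedding
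$g_i:P_i\to P_{\sigma(i)}$. The coordinate $\tau(i)$ of $\iota(w)$ is the greatest
element of $\iota(P_i)$ below $\iota(w)$, which is $\iota(w_i)$. The coordinates
outside $\tau(N)$ are $\bot$. Hence $\iota(w)=(g(w)_A,g(w)_{A^c})$ with
$A:=\{\sigma(i)\mid\epsilon_i=+\}$.
\end{proof}

We can now state the main result. Its part (ii) is the one closest to the theory
of Stone lattices. Parts (i) and (iii) concern arbitrary tiles.

\begin{theorem}\label{th:main}
Let $P$ be a poset with a bottom element and $d(P)<\infty$, for instance a finite
one.
\begin{enumerate}
\item $\tP$ is a mosaic if and only if the axes of $P$ are uniform and, for all
disjoint $x,y\in P$, some admissible pair $(A,g)$ satisfies
\begin{equation}\label{eq:cond}
s(x)\subseteq A,\qquad s(y)\subseteq A^c,\qquad x\vee y\in g(P),
\end{equation}
the join being taken in $Q$.
\item $\tP$ is a regular mosaic if and only if $P$ is a direct product of finitely
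many uniform posets.
\item If $P$ is directed, then $\tP$ is a mosaic if and only if it is a regular
mosaic.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Condition (\ref{eq:cond}) says that $(x,y)\in T(A,g)$. So the claim follows
from Proposition \ref{prop:unif} and Theorem \ref{th:tiles}.

(ii) In a product of uniform posets, disjoint elements $x,y$ have supports which
do not meet. Grouping the factors according to $s(x)$ and its complement gives a
regular tile containing $(x,y)$.

Conversely, let $\tP$ be a regular mosaic. The axes are uniform by
Proposition~\ref{prop:unif}. Any two disjoint elements lie in complementary direct
factors of $P$, so they have an upper bound in $P$. Let $q\in Q$. If
$q_{\{1,\ldots,i-1\}}\in P$, then this element and $q_i$ have an upper bound in
$P$, whence $q_{\{1,\ldots,i\}}\in P$. By induction $q\in P$, so $P=Q$.

(iii) If $\tP$ is a mosaic, the axes are uniform, and $P=Q$ by Lemma
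\ref{lem:axes}~(iv). Now apply (ii).
\end{proof}

The assumption $d(P)<\infty$ cannot be dropped, even for complete distributive
lattices.
\begin{quote}
\textbf{Example 1:} Let $L$ be the lattice of open subsets of
$X:=\mathbb{R}\setminus\mathbb{Z}$, and let $U,V\in L$ be disjoint. Enlarge $U$ by
all components of $X$ which miss $V$. Then $U\cup V$ is a disjoint union of
countably infinitely many open intervals, so it is homeomorphic to $X$. Its
lattice of open sets is isomorphic to $[\varnothing,U]\times[\varnothing,V]$,
which is therefore a tile. Thus $\tL$ is a mosaic. It is not regular, since no
clopen subset of $X$ separates the intervals $(0,\frac12)$ and $(\frac12,1)$.
$\Box$
\end{quote}

\subsection{Lattices and posets with a top}
For finite lattices the criterion can be read from the irreducible elements, in
the spirit of Markowsky's factorization of lattices \cite{mar75}. We write
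$\eta(x):=\{j\in\J(L)\mid j\leq x\}$.

\begin{corollary}\label{cor:latt}
For a finite lattice $L$, the following are equivalent.
\begin{enumerate}
\item $\tL$ is a mosaic.
\item $\tL$ is a regular mosaic.
\item $L$ is a direct product of lattices with one atom each.
\item For every meet-irreducible $m$, the downset generated by
$\J(L)\setminus\eta(m)$ contains exactly one atom.
\end{enumerate}
\end{corollary}
\begin{proof}
The first three statements are equivalent by Theorem \ref{th:main}. In a product
of lattices, each join-irreducible element lies in one factor, and each
meet-irreducible $m$ differs from $\top$ in one coordinate. So
$\J(L)\setminus\eta(m)$ is a nonempty subset of a single factor, and (iii) implies
(iv).

Assume (iv), and call $a(m)$ the atom attached to $m$. Every $j\in\J(L)$ lies
outside some $\eta(m)$, so it is above exactly one atom. This partitions $\J(L)$
into sets $J_a$ indexed by the atoms, and $\eta(m)\supseteq J_a$ whenever
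$a\neq a(m)$. Now $\eta$ is an isomorphism from $L$ onto the family of all
intersections of sets $\eta(m)$. This family is therefore the product of the
families $\mathcal{F}_a$, where $\mathcal{F}_a$ consists of $J_a$ and the
intersections of sets $\eta(m)\cap J_a$ with $a(m)=a$. Finally
$\mathcal{F}_a=\{\eta(x)\cap J_a\mid x\in L\}$ has $\{a\}$ as its only atom.
\end{proof}

If $L$ is distributive, the sets $\J(L)\setminus\eta(m)$ are the principal upsets
of $\J(L)$. Condition (iv) then says that each $j\in\J(L)$ is above a single atom,
that is, each component of $\J(L)$ has a least element. We recover
\cite[Th.~2]{grla08}. The next example shows that the criterion in this last form
is false for general lattices, and that tiles cannot be replaced by arbitrary
isomorphic subposets.
\begin{quote}
\textbf{Example 2:} Let $L$ be the pentagon, with $\bot<a<\top$ and
$\bot<b<c<\top$. The components $\{a\}$ and $\{b,c\}$ of $\J(L)$ both have a least
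element. But $L$ is directly indecomposable and has two atoms, so $\tL$ is not a
mosaic.

On the other hand, $\tL$ is the union of $L\times\{\bot\}$, the grid
$[\bot,a]\times[\bot,c]$, and their mirror images. Deleting either $(a,b)$ or
$(\bot,b)$ from the grid leaves a pentagon. So $\tL$ is a union of subposets
isomorphic to $L$. $\Box$
\end{quote}

Tiles can, however, be replaced by arbitrary intervals when $P$ is finite with a
top. The following converse of \cite[Th.~1]{grla08} holds whether or not $\tP$ is
a mosaic.

\begin{theorem}\label{th:int}
Let $P$ be a finite poset with bottom and top. Every interval of $\tP$ isomorphic
to $P$ is a regular tile. Moreover, among such posets, $P$ is determined up to
isomorphism by the poset $\tP$.
\end{theorem}
\begin{proof}
For a finite poset $R$, let $\omega(R)$ be the number of elements other than
$\bot$ which lie on an axis of $R$, with $\omega(R):=0$ if $R$ is trivial. This is
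an isomorphism invariant. By Lemma \ref{lem:axes}~(ii),
$\omega(\prod_kR_k)\leq\sum_k(|R_k|-1)$.

We have $P=Q$, so an interval $K=[(u,v),(x,y)]$ of $\tP$ is isomorphic to
$\prod_i[u_i,x_i]\times[v_i,y_i]$. The sets $X_i:=[u_i,x_i]\setminus\{u_i\}$ and
$Y_i:=[v_i,y_i]\setminus\{v_i\}$ lie in $P_i\setminus\{\bot\}$, and they do not
meet because $x_i$ and $y_i$ are disjoint. Hence
\[
\omega(K)\leq\sum_{i\in N}(|X_i|+|Y_i|)\leq\sum_{i\in N}(|P_i|-1)=\omega(P).
\]
Suppose $\omega(K)=\omega(P)$. Then $X_i\cup Y_i=P_i\setminus\{\bot\}$ for each
$i$. If the top of $P_i$ is in $X_i$, then it equals $x_i$, so $v_i=y_i=\bot$.
Then $u_i=\bot$ too, since $u_i\notin X_i$. The other case is symmetric. Thus $K$
is a regular tile.

This applies to every $K$ isomorphic to $P$. It also shows that every interval of
$\tP$ maximizing $\omega$ is isomorphic to $P$, which proves the last claim.
\end{proof}

\subsection{Irregular mosaics}
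Without a top, a mosaic need not be regular. In the finite case we can say exactly
which axes allow this, and regular mosaics turn out to be the ones that use the
fewest tiles.

\begin{proposition}\label{prop:irr}
\begin{enumerate}
\item Let $P_1,\ldots,P_n$ be finite uniform posets with product $Q$. They are the
axes of some $P$ such that $\tP$ is a mosaic but not a regular one if and only if
$n\geq2$ and some automorphism of $Q$ moves a maximal element.
\item Let $P$ be finite with $n$ atoms, and let $\tP$ be a mosaic. At least $2^n$
tiles are needed to cover $\tP$, and $2^n$ suffice if and only if $\tP$ is
regular.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\tP$ be a mosaic with these axes. We show by induction on $|s(q)|$ that
the $G$-orbit of each $q\in Q$ meets $P$. This is clear for $q=\bot$. Otherwise
take $i\in s(q)$, and $h\in G$ with $x:=h(q_{N\setminus\{i\}})\in P$. The element
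$y:=h(q_i)$ lies on an axis and is disjoint from $x$. By (\ref{eq:cond}),
$h(q)=x\vee y\in g(P)$ for some $g\in G$, as required. So if $G$ fixes all maximal
elements of $Q$, then $P=Q$ and the mosaic is regular. The same holds if $n=1$.

Conversely, let $n\geq2$, and let $g\in G$ move a maximal element $q$. Put
$P:=Q\setminus\{q\}$. Since $s(q)=N$, the axes of $P$ are the $P_i$, and $P^A=Q$
for $A\neq\varnothing,N$. Given disjoint $x,y\in P$, take $A:=s(x)$. If
$x\vee y\neq q$, then $(A,\mathrm{id})$ satisfies (\ref{eq:cond}). If $x\vee y=q$,
then $A\neq\varnothing,N$, and $(A,g)$ is admissible and satisfies
(\ref{eq:cond}). So $\tP$ is a mosaic. It is not regular because $P\neq Q$.

(ii) The axes are uniform, so there are $n$ of them. Let $e\in P$ have support
$N$. The pair $(e_A,e_{A^c})$ can lie in $T(B,g)$ only if $B=A$. By Theorem
\ref{th:tiles}, at least $2^n$ tiles are needed. If $P=Q$, the tiles
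$T(A,\mathrm{id})$ suffice.

Suppose that $2^n$ tiles cover $\tP$, so that there is one tile $T(A,g_A)$ for
each $A$. Every element of $P^A$ with support $N$ then lies in $g_A(P)$. As $P$
and $g_A(P)$ have equally many elements with support $N$, and $P\subseteq P^A$,
all these elements lie in $P$. For $A=\{i\}$ this says that, in an element of $P$
with support $N$, the $i$th coordinate may be changed to any value other than
$\bot$ without leaving $P$. Starting from $e$, we reach all maximal elements of
$Q$. Hence $P=Q$.
\end{proof}

\begin{quote}
\textbf{Example 3:} Let $U$ consist of $\bot$, an atom, and two incomparable
elements $t,t'$ above it. Let $P:=(U\times\{0,1\})\setminus\{(t',1)\}$, an
inf-semilattice with seven elements. The disjoint elements $(t',0)$ and $(\bot,1)$
have no upper bound, so their pair lies in no regular tile. It lies in the tile
$T(\{1\},g)$, where $g$ exchanges $t$ and $t'$. By the above proof, $\tP$ is a
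mosaic. $\Box$
\end{quote}

\subsection{Recognition of mosaics}
Condition (\ref{eq:cond}) asks for a search among symmetries, and one may hope to
replace it by a simple test like Corollary \ref{cor:latt}~(iv). We show that this
is impossible unless $\mathsf{P}=\mathsf{NP}$. An inf-semilattice is \emph{median}
if each interval $[\bot,x]$ is a distributive lattice, and any three elements
which are pairwise bounded above have a common upper bound.

\begin{theorem}\label{th:np}
Let a finite poset $P$ with a bottom element be given by its order relation.
\begin{enumerate}
\item One can decide in polynomial time whether $\tP$ is a regular mosaic, and
hence, if $P$ has a top, whether it is a mosaic.
\item Deciding whether $\tP$ is a mosaic is NP-complete. It remains so for median
semilattices of length six with three atoms.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For each atom $a$, let $P_a$ be the set of elements lying above no other atom.
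If $P$ is a product of uniform posets, the factors must be the $P_a$. So it
suffices to check three things: each $x$ has a greatest element $x_a$ of $P_a$
below it; $x\leq y$ whenever $x_a\leq y_a$ for all $a$; and $|P|=\prod_a|P_a|$.

(ii) A list of at most $|P|^2$ embeddings certifies a mosaic, so the problem is in
NP. For hardness we use the theorem of Akiyama, Nishizeki and Saito \cite{ans80}
that it is NP-complete to decide whether a cubic bipartite graph $H_0$ has a
Hamiltonian cycle. The two sides of $H_0$ have the same size, which we may assume
to be at least 4.

\emph{The graph.} Choose a vertex $v$ of $H_0$. Add a vertex $v'$ with the same
neighbours as $v$, and then a vertex $z$ adjacent to $v$ and $v'$ only. In the
resulting bipartite graph $H$, $z$ is the only vertex of degree 2. Every
Hamiltonian cycle of $H$ contains the path $vzv'$. Contracting or inserting this
path shows that $H$ is Hamiltonian if and only if $H_0$ is. Call the sides
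$V_2\ni z$ and $V_3\ni v,v'$. They have a common size $m\geq5$.

Take a new set $V_1$ of size $m$. We define a tripartite graph $\Gamma$ on
$V_1\cup V_2\cup V_3$ by its subgraphs $\Gamma_{ij}$ on $V_i\cup V_j$:
\begin{itemize}
\item $\Gamma_{23}:=H$;
\item $\Gamma_{12}$ is a cycle of length $2m$ alternating between $V_1$ and $V_2$,
in which the neighbours of $z$ are called $r,r'$;
\item $\Gamma_{13}$ is complete bipartite, except that there is no edge between
$\{r,r'\}$ and $\{v,v'\}$.
\end{itemize}
The following properties hold.
\begin{itemize}
\item[(a)] The vertex $z$ is in no triangle, and every edge of $H$ avoiding $z$ is
in a triangle.
\item[(b)] Every edge of $\Gamma_{12}$ or $\Gamma_{13}$ lies on a Hamiltonian cycle
of that subgraph.
\end{itemize}
The first part of (a) holds by construction. For the second, each
$u\in V_2\setminus\{z\}$ has a neighbour in $V_1\setminus\{r,r'\}$, and this
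neighbour is adjacent to all of $V_3$. Property (b) is trivial for $\Gamma_{12}$.
For $\Gamma_{13}$, write $V_1=\{r,r',a_1,\ldots,a_{m-2}\}$ and
$V_3=\{v,v',b_1,\ldots,b_{m-2}\}$. The cyclic sequence
\[
b_1\,r\,b_2\,r'\,b_3\,a_1\,v\,a_2\,v'\,a_3\;b_4\,a_4\cdots b_{m-2}\,a_{m-2},
\]
which stops at $a_3$ if $m=5$, is a Hamiltonian cycle. It contains $rb_1$, $a_1v$
and $a_1b_3$, and every edge of $\Gamma_{13}$ is the image of one of these under an
automorphism of $\Gamma_{13}$.

\emph{The poset.} Let $P_i$ consist of $\bot$, one atom, and the antichain $V_i$
above this atom. For $q\in Q:=P_1\times P_2\times P_3$, let $V(q)$ be the set of
those coordinates of $q$ which are vertices of $\Gamma$. Put
\[
P:=\{q\in Q\mid V(q)\text{ is a clique of }\Gamma\}.
\]
This is a downset of $Q$ with axes $P_1,P_2,P_3$, and it can be built in
polynomial time. It is an inf-semilattice of length six with three atoms, whose
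intervals are products of chains. If three elements are pairwise bounded above in
$P$, they are comparable in each coordinate and their vertices are pairwise equal
or adjacent, so their coordinatewise maximum is in $P$. Thus $P$ is median.

The group $G$ is identified with the group of permutations of the vertices which
permute the classes $V_1,V_2,V_3$. We have $q\in g(P)$ if and only if $V(q)$ is a
clique of the graph $g(\Gamma)$. If $\{A,A^c\}=\{\{i,j\},\{k\}\}$, then $(A,g)$ is
admissible if and only if
\begin{equation}\label{eq:adm}
\text{every edge of $g(\Gamma)$ between $V_i$ and $V_j$ is an edge of
$\Gamma_{ij}$.}
\end{equation}

\emph{If $H$ is Hamiltonian, then $\tP$ is a mosaic.} Both edges at $z$ lie on a
Hamiltonian cycle of $H$. So by (a) and (b), every edge of every $\Gamma_{ij}$
lies in a triangle of $\Gamma$ or on a Hamiltonian cycle of $\Gamma_{ij}$.

Let $x,y\in P$ be disjoint, and put $A:=s(x)$ and $q:=x\vee y$. If $q\in P$, then
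$(A,\mathrm{id})$ satisfies (\ref{eq:cond}). Otherwise
$\{A,A^c\}=\{\{i,j\},\{k\}\}$ for some $i,j,k$. Since $q\in P^A$ and $\Gamma_{ij}$
has no isolated vertex, $V(q)\subseteq E\cup\{w\}$ for an edge $E$ of
$\Gamma_{ij}$ and some $w\in V_k$. It suffices to find $g\in G$ satisfying
(\ref{eq:adm}) such that $E\cup\{w\}$ is a triangle of $g(\Gamma)$.

If $E$ lies in a triangle $E\cup\{w'\}$ of $\Gamma$, let $g$ fix $V_i\cup V_j$
pointwise and send $w'$ to $w$. If not, $E$ lies on a Hamiltonian cycle $C$ of
$\Gamma_{ij}$. By (a), $\Gamma$ has a triangle, say $E'\cup\{w'\}$ with $E'$ an
edge of $\Gamma_{12}$ and $w'\in V_3$. Let $g$ map the cycle $\Gamma_{12}$
isomorphically onto $C$ with $g(E')=E$, and map $V_3$ bijectively onto $V_k$ with
$g(w')=w$. An isomorphism of even cycles respects their bipartitions, so $g\in G$.
In both cases $g$ has the required properties.

\emph{If $\tP$ is a mosaic, then $H$ is Hamiltonian.} Apply Theorem
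\ref{th:main}~(i) to $x:=(\bot,z,v)$ and $y:=(r,\bot,\bot)$. Necessarily
$A=\{2,3\}$. We get $g\in G$ such that $\{r,z,v\}$ is a triangle of $g(\Gamma)$
and, by (\ref{eq:adm}), $g$ maps one of the three graphs $\Gamma_{ij}$ onto a
spanning subgraph of $H$. If this graph were $H$ itself, $g$ would induce an
automorphism of $H$, and so would fix the only vertex $z$ of degree 2. Then $z$
would lie in a triangle of $\Gamma$, contrary to (a). So the graph is
$\Gamma_{12}$ or $\Gamma_{13}$, and $H$ is Hamiltonian by (b).
\end{proof}

\section{Application: interpolation on finite posets}\label{sec:int}
\subsection{The bipolar Choquet integral}
In \cite{grla08}, a signed function is integrated by locating it in a regular tile
and passing to its absolute value. Working with level sets avoids this step. The
extension obtained is the usual piecewise linear one along chains (Lov\'asz
\cite{lov83}, Hirai \cite{hir18}), written with two level sets as for bicapacities
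\cite{grla05,zha26}. We check that the signed coordinates and the M\"obius formula
of \cite{grla08} remain valid for every finite poset $P$ with a bottom element.

Let $\J(P)$ be the set of elements which are not the supremum of the elements
strictly below them, and put $\eta(x):=\{j\in\J(P)\mid j\leq x\}$. The set $\J(P)$
contains the atoms but not $\bot$, and by induction each $x$ is the supremum of
$\eta(x)$. Hence $x\leq y$ if and only if $\eta(x)\subseteq\eta(y)$, and $x,y$ are
disjoint if and only if $\eta(x)\cap\eta(y)=\varnothing$. We represent
$(x,y)\in\tP$ by $\xi_{(x,y)}:=1_{\eta(x)}-1_{\eta(y)}$.

\begin{definition}\label{def:ext}
The \emph{bipolar geometric realization} $\widetilde{|P|}$ is the set of functions
$f:\J(P)\to[-1,1]$ such that for every $t\in(0,1]$ there are $x_t,y_t\in P$ with
\[
\{f\geq t\}=\eta(x_t),\qquad\{f\leq-t\}=\eta(y_t).
\]
The \emph{natural extension} of $F:\tP\to\mathbb{R}$ is
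$\overline{F}(f):=\int_0^1F(x_t,y_t)\,dt$.
\end{definition}

\begin{proposition}\label{prop:ext}
Let $P$ be a finite poset with a bottom element and M\"obius function $\mu$, and
let $F:\tP\to\mathbb{R}$.
\begin{enumerate}
\item A function $f$ belongs to $\widetilde{|P|}$ if and only if
$f=\sum_{k=0}^p\alpha_k\xi_{c_k}$ for a chain $c_0<\cdots<c_p$ of $\tP$ and
positive $\alpha_k$ with sum 1. This expression is unique, and
$\overline{F}(f)=\sum_k\alpha_kF(c_k)$.
\item Put $\widetilde{m}(x,y):=\sum_{u\leq x,\,v\leq y}\mu(u,x)\mu(v,y)F(u,v)$.
For every $f\in\widetilde{|P|}$,
\[
\overline{F}(f)=\sum_{(x,y)\in\tP}\widetilde{m}(x,y)
\Big[\bigwedge_{j\in\eta(x)}f^+(j)\wedge\bigwedge_{j\in\eta(y)}f^-(j)\Big],
\]
where $f^\pm:=\max(\pm f,0)$ and an empty infimum equals 1.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $f\in\widetilde{|P|}$, the pair $(x_t,y_t)$ is nonincreasing in $t$, and
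$f=\int_0^1\xi_{(x_t,y_t)}\,dt$ is an expression of the required form. Conversely,
take such an expression. For fixed $j$, once $\xi_{c_k}(j)$ is nonzero, it keeps
the same value for all larger $k$. Hence $f\in\widetilde{|P|}$, with
$(x_t,y_t)=c_k$ exactly when $\sum_{l>k}\alpha_l<t\leq\sum_{l\geq k}\alpha_l$.
This gives uniqueness and the value of $\overline{F}(f)$.

(ii) Intervals of $\tP$ are intervals of $P\times P$, and the M\"obius function of
a product is the product of the M\"obius functions \cite{rot64}. So
$F(c)=\sum_{c'\leq c}\widetilde{m}(c')$. For $t\in(0,1]$, we have
$(x,y)\leq(x_t,y_t)$ if and only if $t$ is at most the quantity in brackets.
Integrating over $t$ gives the formula.
\end{proof}

Suppose that $P$ is a distributive lattice and $\tP$ is a regular mosaic. Then
$f\in\widetilde{|P|}$ means that $f^+$ and $f^-$ are nonincreasing. Since each
component of $\J(P)$ has a least element, this is equivalent to $|f|$ being
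nonincreasing and $f$ not taking both signs on any component. Thus
$\widetilde{|P|}$ is the realization of \cite{grla08}, and by (i) $\overline{F}$
is the extension defined there.

\begin{remark}
A chain lies in a tile as soon as its greatest element does. So $\tP$ is a mosaic
exactly when the chain attached to each $f$ lies in some tile $\iota(P)$. In that
case $\overline{F}(f)$ is a unipolar interpolation of $F\circ\iota$ along a chain
of $P$. Theorem \ref{th:main} therefore tells when the bipolar integral can be
computed tile by tile.
\end{remark}

\subsection{Example}
Take the pentagon of Example 2, for which $\J(L)=\{a,b,c\}$, and let
\[
f(a)=0.7,\qquad f(b)=-0.4,\qquad f(c)=-0.1.
\]
The level sets give the chain $(\bot,\bot)<(a,\bot)<(a,b)<(a,c)$, and
\[
\overline{F}(f)=0.3\,F(\bot,\bot)+0.3\,F(a,\bot)+0.3\,F(a,b)+0.1\,F(a,c).
\]
This value cannot be obtained through $|f|$, because its level set $\{a,b\}$ is
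not of the form $\eta(x)$.

\section{Concluding remarks}
We have characterized the posets with a bottom element and finitely many axes
whose bipolar extension is a mosaic. The axes must be uniform, and each tile comes
from a choice of signs and a coordinatewise embedding of their product into
itself. For directed posets, the only solutions are the products of uniform
posets, so the theorem of Grabisch and Labreuche, once put in this form, does not
depend on distributivity.

In the finite case, it is the top element that keeps the answer simple. Without it
irregular mosaics appear, and their recognition is NP-complete even when all
intervals are distributive. The bipolar Choquet integral, in contrast, exists on
every finite poset with a bottom element. We have not classified mosaics with
$d(P)=\infty$, where Example 1 shows that further phenomena occur.

\begin{thebibliography}{99}

\bibitem{ans80} T.~Akiyama, T.~Nishizeki, and N.~Saito. NP-completeness of the
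Hamiltonian cycle problem for bipartite graphs. \emph{J. Inform. Process.},
3:73--76, 1980.

\bibitem{cha12} I.~Chajda. Pseudocomplemented and Stone posets. \emph{Acta Univ.
Palack. Olomuc. Fac. Rerum Natur. Math.}, 51(1):29--34, 2012.

\bibitem{fagr11} U.~Faigle and M.~Grabisch. A discrete Choquet integral for
ordered systems. \emph{Fuzzy Sets and Systems}, 168:3--17, 2011. arXiv:1102.1340.

\bibitem{grla05} M.~Grabisch and Ch.~Labreuche. Bi-capacities II: the Choquet
integral. \emph{Fuzzy Sets and Systems}, 151:237--259, 2005. arXiv:0711.2112.

\bibitem{grla08} M.~Grabisch and Ch.~Labreuche. Bipolarization of posets and
natural interpolation. arXiv:0804.2819, 2008.

\bibitem{grsc57} G.~Gr\"atzer and E.~T. Schmidt. On a problem of M.~H. Stone.
\emph{Acta Math. Acad. Sci. Hungar.}, 8:455--460, 1957.

\bibitem{hal96} R.~Hala\v{s}. A characterization of finite Stone
pseudocomplemented ordered sets. \emph{Math. Bohem.}, 121:117--120, 1996.

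\bibitem{has51} J.~Hashimoto. On direct product decomposition of partially ordered
sets. \emph{Ann. of Math.}, 54:315--318, 1951.

\bibitem{hir18} H.~Hirai. L-convexity on graph structures. \emph{J. Oper. Res.
Soc. Japan}, 61:71--109, 2018. arXiv:1610.02469.

\bibitem{kal58} J.~A. Kalman. Lattices with involution. \emph{Trans. Amer. Math.
Soc.}, 87:485--491, 1958.

\bibitem{lov83} L.~Lov\'asz. Submodular functions and convexity. In
\emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer,
1983.

\bibitem{mar75} G.~Markowsky. The factorization and representation of lattices.
\emph{Trans. Amer. Math. Soc.}, 203:185--200, 1975.

\bibitem{momu90} S.~H. Mohamed and B.~J. M\"uller. \emph{Continuous and Discrete
Modules}. Cambridge University Press, 1990.

\bibitem{rot64} G.-C. Rota. On the foundations of combinatorial theory I. Theory
of M\"obius functions. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete},
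2:340--368, 1964.

\bibitem{spe69} T.~P. Speed. On Stone lattices. \emph{J. Austral. Math. Soc.},
9:297--307, 1969.

\bibitem{zha26} D.~Zhang. Choquet-type extensions of set-pair functions, and
applications in graph limits, hypergraphs, and metric measure spaces.
arXiv:2608.09606, 2026.

\end{thebibliography}

\end{document}
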